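# Containment of Recursive Function-Free Higher-Order Logic Programs under two Fixed-Point Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadge's domain-theoretic semantics and Bezem's ground semantics give the same truth values to the ground atoms of a definitional higher-order logic program. This does not tell us when one predicate may replace another. We study containment between recursively defined predicates of function-free definitional programs, with arguments of any order. Under Wadge's semantics the arguments range over all monotonic functions on arbitrary domains, and under Bezem's over the terms that finite programs can supply. We prove that the two notions coincide whenever the containing predicate uses only *monadic* recursion, in which recursive calls vary a single individual argument. If, in addition, the contained predicate uses only *static* recursion, in which only individual arguments vary, then containment is decidable. In particular, equivalence of monadic predicates is decidable at every order. For nonrecursive, monadic, static and unrestricted predicates on either side, we determine in all sixteen cases whether the semantics agree and how undecidable containment is. Already at order three it is $\Pi^0_1$-complete under Bezem's semantics and $\Pi^1_2$-complete under Wadge's.

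## 1 Introduction

An extensional semantics lets one reason about predicates as mathematical objects, and in particular replace a predicate by an equal one. For higher-order logic programs there are two such semantics. Wadge's [23] interprets predicates as monotonic functions. Bezem's [3, 4] takes the least model of the ground instantiation. Charalambidis, Rondogiannis and Symeonidou [9] proved that on *definitional* programs the two make the same ground atoms true.

Replacing a predicate requires more, namely comparing two predicates on *all* arguments. Here the two semantics ask different questions. Wadge's quantifies over a hierarchy of function spaces, most of whose members are neither continuous nor definable. Bezem's quantifies over program text. We determine, for function-free definitional programs and four classes of predicates, when these questions have the same answer and when that answer can be computed.

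Call a recursion *static* if recursive calls change only individual arguments, and *monadic* if they change at most one. We show that the two semantics agree on whether $p$ is contained in $q$ whenever $q$ is monadic, however $p$ is defined. Containment is decidable if $p$ is static and $q$ is monadic, or if $p$ is nonrecursive and $q$ is static. These results hold at every order. Containment in a monadic predicate is also decidable for "point-free" predicates of order at most three, whose recursion and auxiliary predicates may have any order.

In the remaining cases of our classification we find the exact degree of unsolvability. In one of them, Wadge containment is recursively enumerable and Bezem containment is not. In others, Bezem containment is $\Pi^0_1$-complete and Wadge containment is $\Pi^1_2$-complete.

When the arguments are ordinary relations and recursion is static, this is the containment problem for Datalog. Our results extend to all orders the canonical databases of Chandra and Merlin [7] and the decidability theorems for containment in nonrecursive and monadic programs [10, 11, 12]. Our monadic class allows fixed parameters and nesting, like the nested monadic queries studied in [5].

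The closest higher-order results that we know concern languages without recursion. Benedikt, Puppis and Vu [2] decide containment for functionals whose arguments are positive relational queries. Levy and Suciu [16] decide it for conjunctive queries with nested sets. Brown and Smolka [6] prove completeness and a countable model theorem, for standard models, when higher-order variables are allowed but quantification and equality are first-order. The "probes" below play the role of the fresh witnesses in [6, 16]. The use of monadic second-order logic on expansions is due to Courcelle [12].

Section 2 explains the results through examples, and Section 3 fixes the definitions. Section 4 reduces containment to a property of well-founded trees. Section 5 proves the agreement and decidability theorems. Section 6 treats the remaining cases, and Section 7 discusses the limits of the results.

## 2 Intuitive Overview of the Containment Problem

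We write $p\sqsubseteq q$ for containment under Wadge's semantics and $p\preceq q$ for containment under Bezem's. The first always implies the second.

### 2.1 Forms of Recursion

**Example 1.** In the following program `F` and `G` are operators on sets.

```
mu F X        ←  F (mu F) X
comp F G Q X  ←  F (G Q) X
left F G X    ←  mu (comp F G) X
right F G X   ←  F (mu (comp G F)) X
```

The predicate `mu` computes least fixed points. It is monadic, because its recursive call keeps `F`. The equivalence of `left` and `right` is the rolling rule of fixed-point calculus. Our algorithm decides every such law between monadic predicates, including laws whose variables are operators on operators. ∎

**Example 2.** Add the following clauses, where `empty` has no clause.

```
iter F Q X    ←  Q X
iter F Q X    ←  iter F (F Q) X
kleene F X    ←  iter F empty X
```

The recursion of `iter` is not static, and `kleene F` denotes $\bigcup_n F^n(\emptyset)$. No finite program distinguishes `kleene` from `mu`. Wadge's semantics does. On the domain $\omega+1$, let $F(Q)$ consist of the points all of whose predecessors lie in $Q$. Then `mu F` contains $\omega$ and `kleene F` does not. ∎

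The table gives the general picture. A single entry means that the two semantics agree. A double entry gives the classes for which $\sqsubseteq$ and $\preceq$, respectively, are complete.

| | $q$ nonrecursive or monadic | $q$ static | $q$ unrestricted |
|---|---|---|---|
| $p$ nonrecursive | decidable | decidable | $\Sigma^0_1$ / $\Pi^0_1$ |
| $p$ monadic or static | decidable | $\Pi^1_2$ / $\Pi^0_1$ | $\Pi^1_2$ / $\Pi^0_1$ |
| $p$ unrestricted | $\Pi^0_1$-complete | $\Pi^1_2$ / $\Pi^0_1$ | $\Pi^1_2$ / $\Pi^0_1$ |

### 2.2 Canonical Contexts

The classical containment test turns the body of a rule for $p$ into facts and runs $q$ on them. This fails for a higher-order atom, because a fact such as `f r` is not definitional.

**Example 3.** Consider `p F R ← F R`. For each $n$, the following definitional program makes `p f r` true.

```
r X  ←  X ≈ b₁     ...     r X  ←  X ≈ bₙ
f V  ←  V b₁, ..., V bₙ
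```

We say that `f` *probes* its argument at $b_1,\dots,b_n$. The number of probes matters. The clause `q F R ← R X` fails on this program only if $n=0$. The clause `q F R ← F (is X)`, where `is X Y ← X ≈ Y`, fails only if $n\ge2$. ∎

In general a probe may supply new predicates, which probe their own arguments in turn. The result is a well-founded tree. Finite trees characterize $\preceq$, and arbitrary ones characterize $\sqsubseteq$. The two semantics therefore agree whenever infinite branching can be pruned away without changing the truth value of $q$.

## 3 Definitional Programs and their Containment

### 3.1 Syntax

Argument types and predicate types are given by $\rho:=\iota\mid\pi$ and $\pi:=o\mid\rho\to\pi$. The type $\iota$ has order 0. The order of $\rho_1\to\cdots\to\rho_n\to o$ is one more than the largest order of a $\rho_i$, and is 1 if $n=0$.

Terms are built from typed variables and constants by application. There are no function symbols, so a term of type $\iota$ is a variable or a constant. An *atom* is a term of type $o$ or an equation $t\approx t'$ between terms of type $\iota$.

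A *clause* has the form $r\,V_1\cdots V_n\leftarrow B_1,\dots,B_m$. Here $r$ is a constant, the $V_i$ are distinct variables, and the head and the $B_j$ are atoms. All other variables of the clause have type $\iota$ and are called *local*. A *program* is a finite set of clauses over a finite signature with at least one individual constant.

Throughout, $P$ is a program, $C$ is its set of individual constants, and $p,q$ are predicate constants of $P$ of the same type. The finite set $\Theta$ consists of $\iota$, the argument types of $p$, their argument types, and so on.

**Definition 1.** The call graph has an edge from $r$ to $s$ if $s$ occurs in the body of a clause for $r$. A *recursive component* is a strongly connected component that contains a cycle. It is *static* if there is a number $k$ such that:

1. its members have the same first $k$ argument types, and all their remaining argument types are $\iota$;
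2. in each clause $r\,V_1\cdots V_n\leftarrow\cdots$ for a member $r$, every occurrence of a member $s$ in the body heads a subterm $s\,V_1\cdots V_k$.

It is *monadic* if $k$ can be chosen so that each member has at most one remaining argument. A predicate is *static*, or *monadic*, if every recursive component reachable from it is. It is *nonrecursive* if none is reachable.

### 3.2 Wadge's Semantics

A *domain* is any set $D\supseteq C$. The type $\iota$ denotes $D$ with the discrete order, and $o$ denotes $\{\mathit{false}<\mathit{true}\}$. The type $\rho\to\pi$ denotes the set of all monotonic functions between the corresponding sets, with the pointwise order $\le$.

The immediate consequence operator makes $r\,\bar d$ true if the body of some clause for $r$ is true at $\bar d$ for some values of the local variables. Its least fixed point $M_D$ is the least model of $P$ over $D$.

**Definition 2.** We write $p\sqsubseteq q$ if $M_D(p)\le M_D(q)$ for every domain $D$.

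Lemma 4 will show that any one infinite domain suffices, for instance an infinite Herbrand universe.

### 3.3 Bezem's Semantics

A *generalized program* $\Pi$ over $D$ may have infinitely many predicate constants and clauses, and infinite bodies. Its individual constants are the elements of $D$. Its least model is defined as above.

We write $\Pi\vdash A$ if the ground atom $A$ has a well-founded derivation from the ground instances of the clauses of $\Pi$ and the equations $d\approx d$. For a program over its own individual constants, this is truth in Bezem's semantics.

**Definition 3.** A *context* is a program $R$ with no clause for a predicate of $P$. We write $p\preceq q$ if $P\cup R\vdash p\,\bar E$ implies $P\cup R\vdash q\,\bar E$, for every context $R$ and all ground terms $\bar E$ of $P\cup R$.

This is Bezem's ordering of terms, as used in [9], required in every context. Allowing function symbols in contexts would not change it. A finite derivation mentions finitely many individual terms. These can be treated as constants, with each function symbol replaced by its graph on them.

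We need the theorem of [9] for generalized programs. The proof is an adequacy argument in the style of Plotkin [18].

**Lemma 1.** *A ground atom $A$ is true in the least model of a generalized program $\Pi$ iff $\Pi\vdash A$.*

*Proof.* Derivable atoms are true, by induction on derivations. For the converse, define a relation $d\lhd E$ between values and ground terms:

- at type $\iota$, it means $d=E$;
- at type $o$, it means that $d=\mathit{false}$ or $\Pi\vdash E$;
- at an arrow type, it means that $d'\lhd E'$ implies $d\,d'\lhd E\,E'$.

At a predicate type, $\{d: d\lhd E\}$ is closed under all suprema, including the empty one.

Suppose $I(r)\lhd r$ for every predicate constant $r$. Let $\bar d\lhd\bar E$, and let the body of a clause for $r$ be true under $I$ at $\bar d$ and some local values. Application preserves $\lhd$, so the corresponding ground body atoms are derivable. Hence $r\,\bar E$ is derivable. The immediate consequence operator thus preserves the supposition, and by transfinite induction the least model satisfies it. The value of $A$ is therefore related to $A$. ∎

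We shall often use the fact that adding clauses for new predicates does not change the values of the predicates of $P$.

Generalized programs can name every value. For $d\in D$ put $\langle d\rangle=d$. For each value $d$ of a predicate type $\rho_1\to\cdots\to\rho_k\to o$ in $\Theta$, take a new constant $\langle d\rangle$. The generalized program $\Delta_D$ has, for each such $d$ and each tuple $\bar e$ with $d\,\bar e=\mathit{true}$, the clause

$$\langle d\rangle\,V_1\cdots V_k\ \leftarrow\ \{V_i\approx e_i:\rho_i=\iota\}\ \cup\ \{V_i\,\langle \bar f\rangle:\rho_i\ne\iota,\ e_i\,\bar f=\mathit{true}\}.$$

**Lemma 2.** *In the least model of $\Delta_D$, the constant $\langle d\rangle$ denotes $d$.*

*Proof.* We use induction on the type. By the induction hypothesis, the displayed body is true at $\bar g$ iff $\bar e\le\bar g$. Since $d$ is monotonic, this holds for some $\bar e$ with $d\,\bar e=\mathit{true}$ iff $d\,\bar g=\mathit{true}$. ∎

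**Lemma 3.** *We have $p\preceq q$ iff $M_D(p)\le M_D(q)$ for every finite domain $D$.*

*Proof.* A context has finitely many individual constants, so the condition is sufficient by Lemma 1. If $D$ is finite then $\Delta_D$ is a context, so it is necessary by Lemmas 1 and 2. ∎

## 4 Canonical Contexts

We now make Example 3 precise. A *parameter* is a new constant whose type is in $\Theta$.

**Definition 4.** An *expansion* of $p$ is a tree without infinite branches whose nodes are labelled by ground atoms. The root is labelled $p\,\bar a$, for distinct parameters $\bar a$. There are three kinds of node.

1. A *call node* has a label $r\,\bar E$ with $r$ a predicate of $P$. It selects a clause for $r$. Its children are labelled by the body atoms, with $\bar E$ substituted for the head variables and new parameters for the local variables.
2. An *equation node* has a label $t\approx t'$ and no children.
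3. An *input node* has a label $a\,E_1\cdots E_k$ with $a$ a parameter. For each $E_i$ of predicate type it has an arbitrary set of children, possibly empty or infinite, called its *$i$-probes*. An $i$-probe $w$ is labelled $E_i\,\bar b_w$, for new parameters $\bar b_w$.

Every parameter is introduced exactly once.

**Definition 5.** Let $T$ be an expansion. Let $\sim$ be the least equivalence relation on $C$ and the individual parameters that contains the equations of $T$. We call $T$ *consistent* if $\sim$ identifies no two members of $C$.

In that case the quotient $D_T$ is a domain, and we read individual parameters as their classes. The *canonical context* $R_T$ is the generalized program over $D_T$ that has, for each input node $v$ labelled $a\,E_1\cdots E_k$, the clause

$$a\,V_1\cdots V_k\ \leftarrow\ \{V_i\approx E_i: E_i\text{ has type }\iota\}\ \cup\ \{V_i\,\bar b_w: w\text{ is an }i\text{-probe of }v\}.$$

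We write $T\models q$ if $P\cup R_T\vdash q\,\bar a$.

The next theorem removes the quantification over higher-order values from the containment problem.

**Theorem 1.** *We have $p\sqsubseteq q$ iff $T\models q$ for every consistent expansion $T$ of $p$. We have $p\preceq q$ iff $T\models q$ for every finite consistent expansion $T$ of $p$.*

*Proof.* Let $T$ be consistent. Every label of $T$ is derivable in $P\cup R_T$, by well-founded induction. Equations hold in $D_T$, a call node uses its selected clause, and an input node uses its own clause of $R_T$. In particular $p\,\bar a$ is derivable. If $M_{D_T}(p)\le M_{D_T}(q)$, Lemma 1 gives $T\models q$. Since $D_T$ is finite when $T$ is, this and Lemma 3 prove both implications from left to right.

Conversely, suppose $M_D(p)\,\bar d=\mathit{true}$. By Lemmas 1 and 2, $p\,\langle\bar d\rangle$ has a derivation in $P\cup\Delta_D$. Following it from the root, we build an expansion $T$ and a map $\nu$ from parameters to constants of $\Delta_D$. We maintain that $\nu$ sends each label to the corresponding atom of the derivation. At the root, put $\nu(a_i)=\langle d_i\rangle$.

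At a call node the derivation uses a clause of $P$. Select that clause, and map the new parameters to the values of its local variables.

At an input node $a\,\bar E$ the derivation uses a clause of $\Delta_D$ for $\nu(a)$, given by some tuple $\bar e$. Its equations say that $\nu(E_i)=e_i$ at the individual positions. For each other body atom $V_i\,\langle\bar f\rangle$, create one $i$-probe $w$ and put $\nu(\bar b_w)=\langle\bar f\rangle$.

The tree $T$ is well-founded because the derivation is. Its equations are mapped to true equations, so $T$ is consistent and $\nu$ induces a map $D_T\to D$ fixing $C$.

By construction, $\nu$ sends every clause of $R_T$ *onto* a clause of $\Delta_D$. It therefore sends derivations in $P\cup R_T$ to derivations in $P\cup\Delta_D$. So $T\models q$ implies $M_D(q)\,\bar d=\mathit{true}$. If $D$ is finite, then $T$ is finitely branching and hence finite, which gives the claim for $\preceq$. ∎

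Only countable expansions are ever needed.

**Lemma 4.** *If $p\not\sqsubseteq q$, then $T\not\models q$ for some countable consistent expansion $T$, and $M_D(p)\not\le M_D(q)$ for every infinite domain $D$.*

*Proof.* Take a consistent $T_0$ with $T_0\not\models q$. Build a countable subtree $T$ from the root by closing under two requirements:

- With a call node, include all its children.
- Let $v$ be an included input node, and let $G$ be a ground term over $P$ and the parameters included so far. If $G\,\bar b_w$ is underivable in $P\cup R_{T_0}$ for some $i$-probe $w$ of $v$, include one such probe.

Then $T$ is a consistent expansion. By induction on derivations, every atom derivable in $P\cup R_T$ is derivable in $P\cup R_{T_0}$; the second requirement handles the clauses of input nodes. Hence $T\not\models q$.

Now enlarge $D_T$ to any infinite cardinality. The atom $p\,\bar a$ remains derivable. The atom $q\,\bar a$ remains underivable, since sending the new elements to a member of $C$ maps derivations to derivations. Lemma 1 completes the proof. ∎

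## 5 Agreement of the two Semantics and Decidability

### 5.1 Static Predicates as Formulas

We first eliminate the auxiliary predicates of a static definition. *Formulas* are generated by

$$\varphi:=\mathit{true}\mid\mathit{false}\mid t\approx t'\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists X\varphi\mid V A_1\cdots A_k\mid Z\,\bar t\mid[\mathrm{lfp}_j\,\bar Z.\ \lambda\bar X_1.\varphi_1,\dots,\lambda\bar X_m.\varphi_m]\,\bar t.$$

Here $t,t',\bar t$ are individual terms, and $X,\bar X_l$ are individual variables. The variable $V$ has a predicate type in $\Theta$. Each $A_i$ is an individual term or has the form $\lambda\bar W.\psi$, with $\psi$ a formula. The last construct is the $j$-th component of a simultaneous least fixed point. The *fixed-point variables* $\bar Z$ denote relations on individuals and are kept distinct from the other variables, which we call *argument variables*.

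**Lemma 5.** *If $q$ is static, one can compute a formula $\varphi_q(\bar V)$ that defines $M_D(q)$ for every $D$. If $q$ is monadic, its fixed-point variables have arity at most one. If $q$ is nonrecursive, it has none.*

*Proof.* Use the simply typed $\lambda$-calculus with constants for $C$, the truth values, $\approx$, $\wedge$, $\vee$, $\exists$, and simultaneous least fixed points of relations on individuals. These constants denote values of the monotonic hierarchy, in which $\beta\eta$-conversion is sound.

The least model can be computed one component of the call graph at a time. A predicate on no cycle is the abstraction of the disjunction of its existentially quantified bodies. In a static component, the values at a fixed tuple of the first $k$ arguments depend only on values at that same tuple. Its members are therefore terms $\lambda V_1\cdots V_k.\,\mathrm{lfp}_j\,\bar Z.\,(\cdots)$, in which each $s\,V_1\cdots V_k$ has become a fixed-point variable.

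Substituting these terms into one another gives a closed term for $q$. Apply it to $\bar V$ and take the $\eta$-long $\beta$-normal form. Every subterm of type $o$ is now a constant or variable applied to long normal forms, which is what the grammar describes. Normalization creates no new fixed-point constants, so the arities are preserved. ∎

Next we regard an expansion $T$ as a relational structure $\mathfrak A_T$. Its elements are the nodes, the parameters and the members of $C$. The root parameters and the members of $C$ are distinguished. Its relations are:

- $\mathrm{Ind}(x)$: $x$ is an individual parameter or a member of $C$;
- $\mathrm{Eq}(x,y)$: some node is labelled $x\approx y$;
- $\mathrm{Head}(v,a)$: $v$ is an input node with head $a$;
- $\mathrm{Arg}_i(v,x)$: the $i$-th argument of the input node $v$ is the individual $x$;
- $\mathrm{Probe}_i(v,w)$: $w$ is an $i$-probe of $v$;
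- $\mathrm{Par}_j(w,b)$: $b$ is the $j$-th member of $\bar b_w$.

This signature is finite even when the labels of $T$ are unboundedly large. Parameters of every order are simply elements of $\mathfrak A_T$.

**Lemma 6.** *If $q$ is static, one can compute a sentence $q^*$ of first-order logic with least fixed points such that, for every consistent $T$, we have $T\models q$ iff $\mathfrak A_T\models q^*$. If $q$ is monadic, $q^*$ can be taken in monadic second-order logic (MSO).*

*Proof.* The relation $\sim$ is definable from $\mathrm{Eq}$ by a unary fixed point with a parameter. Translate $\varphi_q$ by treating every argument variable as a first-order variable. Replace $\approx$ by $\sim$, and relativize $\exists$ and fixed points to $\mathrm{Ind}$. Translate $V A_1\cdots A_k$ as

$$\exists v\Big(\mathrm{Head}(v,V)\wedge\bigwedge_{A_i:\iota}\exists x\,(\mathrm{Arg}_i(v,x)\wedge x\sim A_i)\wedge\bigwedge_{A_i=\lambda\bar W.\psi}\forall w\,\forall\bar W\big(\mathrm{Probe}_i(v,w)\wedge\textstyle\bigwedge_j\mathrm{Par}_j(w,W_j)\to\psi^*\big)\Big).$$

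Assign parameters or members of $C$, of the right types, to the argument variables. Identify relations on $D_T$ with $\sim$-closed relations on $\mathrm{Ind}$. We claim that $\psi^*$ holds in $\mathfrak A_T$ iff $\psi$ is true when each parameter has its value in the least model of $P\cup R_T$.

The proof is by induction on $\psi$. The displayed formula says that the body of some clause of $R_T$ for $V$ is true at the values of the $A_i$. This is correct because the least model is a fixed point. For $\mathrm{lfp}$, the induction hypothesis shows that the stages of the two iterations correspond. The other cases are immediate.

Assign the root parameters to $\bar V$ and apply Lemma 1. Finally, least fixed points of arity at most one are definable in MSO. ∎

### 5.2 Pruning

Consider structures of a finite relational signature with finitely many distinguished elements. Let $\equiv$ be either agreement on MSO sentences of quantifier rank at most $m$, or equivalence in the $k$-pebble game. To *glue* structures is to take their union, disjoint except for their common distinguished elements. We use two standard facts, valid also for infinite structures and families.

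- **(F1)** The relation $\equiv$ is preserved by gluing, by adding new isolated distinguished elements, by adding tuples of distinguished elements to relations, and by ceasing to distinguish an element.
- **(F2)** There is a finite $N$, depending only on $\equiv$ and the signature with its distinguished elements, with the following property. In a gluing, any collection of at least $N$ pairwise equivalent pieces can be cut down to $N$ without changing the $\equiv$-class.

For MSO these follow from the composition theorem for sums [21], since MSO on a set with only unary predicates counts only up to a finite threshold. For pebble games one plays piece by piece, and $N=k$ suffices.

A *pruning* of an expansion deletes some probes together with their subtrees. It is again an expansion, and it is consistent if the original is. Two $i$-probes of a node are *twins* if their subtrees coincide up to renaming the parameters introduced in them. An expansion is *$k$-reduced* if no class of twins has more than $k$ members.

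**Lemma 7.** *Let $T$ be an expansion.*

1. *For every $m$, there is a finite pruning $T'$ such that $\mathfrak A_{T'}$ and $\mathfrak A_T$ agree on MSO sentences of rank at most $m$.*
2. *For every $k$, there is a $k$-reduced pruning $T'$ such that $\mathfrak A_{T'}$ and $\mathfrak A_T$ are $k$-pebble equivalent.*

*Proof.* The *interface* of a node $u$ consists of $u$, the members of $C$ and the parameters in the label of $u$. It is finite. Let $\mathfrak A_u$ be the part of $\mathfrak A_T$ contributed by the subtree at $u$, with this interface distinguished. Tuples of $\mathrm{Probe}$ and $\mathrm{Par}$ count as contributed by the parent of the probe. Since parameters are introduced only once, $\mathfrak A_u$ meets the rest of the structure only in its interface.

By well-founded induction, we prune the subtree at $u$ to the required form without changing the class of $\mathfrak A_u$. First prune the subtrees of the children. This preserves the class, because $\mathfrak A_u$ is built from their structures by the operations in (F1). For a call node or an equation node, nothing more is needed.

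If $u$ is an input node, its probes contribute pieces that are glued along the interface of $u$. In case 1 these pieces fall into finitely many classes, since the signature and the interface are finite. By (F2) we may keep finitely many from each class. In case 2, twins give isomorphic pieces, and we keep at most $k$ from each class of twins. ∎

This argument needs no uniform bound on the interfaces, so it applies to every $p$.

**Theorem 2.** *If $q$ is monadic and $p$ is arbitrary, then $p\sqsubseteq q$ iff $p\preceq q$.*

*Proof.* By Lemmas 6 and 7, a consistent expansion with $T\not\models q$ has a finite pruning with $T'\not\models q$. Apply Theorem 1. ∎

### 5.3 The Algorithms

To decide containment we must also control the expansions of $p$. Call $p$ *flat* if the following holds in every clause reachable from it:

- in a body atom headed by a constant, all arguments are variables or individual constants;
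- in a body atom headed by a variable, each predicate argument is a constant applied to variables.

In an expansion of a flat predicate, variables are only ever replaced by parameters and members of $C$.

**Lemma 8.** *From a static $p$ one can compute a flat predicate with the same value over every domain. It is nonrecursive if $p$ is.*

*Proof.* For each occurrence $\psi$ of a subformula of $\varphi_p$, take a new predicate $r_\psi$. Its arguments $\bar Y$ are the argument variables in scope at $\psi$, outermost first. Truth values, equations, $\wedge$, $\vee$ and $\exists$ give the evident clauses.

For $\psi=V\bar A$, use the body $V\bar A'$, in which each $\lambda\bar W.\chi$ is replaced by $r_\chi\,\bar Y$. Now consider a fixed point with bodies $\chi_1,\dots,\chi_m$, at which the variables $\bar Y_0$ are in scope. For the fixed-point formula itself and for its subformulas $Z_j\,\bar t$, use the body $r_{\chi_j}\,\bar Y_0\,\bar t$.

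Give each fixed-point variable its least-fixed-point value and interpret $r_\psi$ by $\psi$. This is a model, so $M_D(r_{\varphi_p})\le\varphi_p$. Conversely, give each $Z_j$ the value $M_D(r_{\chi_j})\,\bar Y_0$. Induction on $\psi$ shows that $\psi\le M_D(r_\psi)\,\bar Y$. In the fixed-point case, the induction hypothesis says that these values form a pre-fixed point. ∎

One further class of predicates can be treated by the same algorithm.

**Definition 6.** A type is *tidy* if it has the form $\pi_1\to\cdots\to\pi_k\to\iota^n\to o$ with every $\pi_i$ tidy. A predicate is *point-free* if, in the part of the program reachable from it, all predicate types are tidy and no individual term occurs inside a predicate argument.

Recursion in a point-free predicate is unrestricted. For instance, `kleene` in Example 2 is point-free.

**Theorem 3.** *The relations $p\sqsubseteq q$ and $p\preceq q$ coincide and are decidable in each of the following cases:*

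- *(a) $p$ is nonrecursive and $q$ is static;*
- *(b) $p$ is static and $q$ is monadic;*
- *(c) $p$ is point-free, its type has order at most three, and $q$ is monadic.*

*Cases (a) and (b) allow any type. All three allow auxiliary predicates of any order.*

*Proof.* In (a) and (b) we may assume that $p$ is flat, by Lemmas 3 and 8.

*Case (a).* From the fixed-point sentence $q^*$ one can compute a $k$ such that $k$-pebble equivalent structures, finite or infinite, agree on $q^*$; see [1]. By Lemma 7, it suffices to consider $k$-reduced expansions. Their height has a computable bound, because $p$ is flat and nonrecursive.

By induction on $h$, there are up to renaming only finitely many $k$-reduced trees of height at most $h$ with a given root label. They are all finite and can be listed. Theorem 1 now gives agreement, and we decide containment by evaluating $q^*$ on the consistent ones.

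*Cases (b) and (c).* Agreement is Theorem 2, so we consider finite expansions. Encode each by a ranked tree over a finite alphabet, its *outline*:

- A call node is labelled by its selected clause and has one child for each body atom.
- An equation node becomes a leaf $\mathit{eq}$.
- An input node has one child for each predicate argument. That child is a list, built with $\mathit{nil}$ and $\mathit{cons}$, of the outlines of the corresponding probes.

In case (c) every predicate parameter is a root parameter, since probes of parameters of order at most two introduce only individuals. In this case we also label each input node by its head.

The structure $\mathfrak A_T$ is MSO-interpretable in a bounded number of copies of the outline. A parameter is represented by the node that introduces it, together with an index. To find the parameter in a given position of a label, one follows the bindings of head variables towards the root. Each step depends only on the clauses recorded in the outline and on one of boundedly many positions, so this relation is MSO-definable. In (b) this applies to all positions, by flatness. In (c) only individual positions are needed. Every label other than an equation has the form $E\,\bar t$ with no individual term in $E$, and $\bar t$ comes directly from the body atom, the probe or the root.

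Consistency is expressible in MSO. By the backwards translation theorem and the equivalence of MSO with tree automata [13], we can therefore compute a bottom-up tree automaton $\mathcal A$ that accepts the outline of $T$ iff $T$ is consistent and $T\not\models q$. It remains to decide whether $\mathcal A$ accepts any outline.

In (b) the outlines form a regular tree language, whose grammar is read off from the clauses. So this is an emptiness test.

In (c) the outlines need not form a regular language. We run $\mathcal A$ inside the program, a device familiar from higher-order model checking [15]. In every type, replace the final block $\iota^n$ by a single $\iota$, and take the states of $\mathcal A$ as individual constants. For a clause $\gamma$ of the form $r\,\bar V\bar X\leftarrow E_1\bar t_1,\dots,E_m\bar t_m$ and a transition $\gamma(s_1,\dots,s_m)\to s$, write

$$r\,\bar V X\leftarrow X\approx s,\ E_1\,s_1,\ \dots,\ E_m\,s_m.$$

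For a body atom that is an equation, $E_j$ is a new predicate $\mathit{eq}$, true of the states reached on the leaf $\mathit{eq}$. For the root predicate parameters $a$ and for lists, write

$$\begin{aligned}
a\,\bar V X&\leftarrow X\approx s,\ \mathit{list}\,V_1\,s_1,\dots,\mathit{list}\,V_k\,s_k&&\text{for } a(s_1,\dots,s_k)\to s,\\
\mathit{list}\,V X&\leftarrow X\approx s&&\text{for }\mathit{nil}\to s,\\
\mathit{list}\,V X&\leftarrow X\approx s,\ V s_1,\ \mathit{list}\,V s_2&&\text{for }\mathit{cons}(s_1,s_2)\to s.
\end{aligned}$$

These clauses substitute predicate arguments exactly as expansions do. Hence a derivation of $p\,\bar a\,s$, where $\bar a$ now lists the root predicate parameters, is an outline together with a run of $\mathcal A$ ending in $s$. By Lemma 1, its existence is decided by computing the least model over the finite set of states. ∎

**Corollary 1.** *Equivalence of monadic predicates of any order is the same relation under the two semantics, and it is decidable.*

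## 6 The Differences in the Remaining Cases

We begin with upper bounds. Hardness always refers to many-one reductions.

**Lemma 9.** *The relation $\preceq$ is $\Pi^0_1$ and the relation $\sqsubseteq$ is $\Pi^1_2$. For nonrecursive $p$, the relation $p\sqsubseteq q$ is $\Sigma^0_1$.*

*Proof.* The first claim follows from Lemma 3, since $M_D$ is computable for finite $D$.

By Theorem 1 and Lemma 4, $p\sqsubseteq q$ says that $T\models q$ for every countable consistent expansion $T$. Being a code of such an expansion is $\Pi^1_1$. So is $T\models q$: it says that every set of ground atoms closed under the clauses contains $q\,\bar a$. The whole statement is therefore $\Pi^1_2$.

Now let $p$ be nonrecursive and flat. Its expansions have bounded height and bounded labels, so a first-order sentence describes them. Add a sort for each of the finitely many relevant types, application operations, the constants of $P$, and a predicate *holds* on the sort $o$. Also add a type-preserving map $\nu$ from parameters into these sorts. Form the sentence saying that:

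- the members of $C$ are distinct, and the clauses of $P$ hold;
- the equations of the expansion hold under $\nu$;
- the clause of every input node holds under $\nu$;
- $q\,\nu(\bar a)$ does not hold.

The third item is first-order, because an infinite body is a universal quantification over probes.

A consistent $T$ with $T\not\models q$ gives a model, consisting of the ground terms with *holds* read as derivability. Conversely, in any model the expansion $T$ is consistent and every derivable atom holds under $\nu$, so $T\not\models q$. Thus $p\sqsubseteq q$ iff the sentence is unsatisfiable. ∎

The arithmetical lower bounds mostly come from a single program, in which a higher-order argument supplies new individuals.

**Lemma 10.** *The following hold for programs whose predicates have order at most three.*

1. *For nonrecursive $p$ and arbitrary $q$, the relation $\sqsubseteq$ is $\Sigma^0_1$-hard and $\preceq$ is $\Pi^0_1$-hard.*
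2. *For arbitrary $p$ and nonrecursive $q$, the relation $\preceq$ is $\Pi^0_1$-hard.*
3. *For monadic $p$ and static $q$, the relation $\preceq$ is $\Pi^0_1$-hard.*

*Proof.* Take a deterministic two-counter machine, started at instruction 0 with empty counters. Its halting problem is $\Sigma^0_1$-complete [17]. Let `all` be true of every individual, let `none` have no clauses, and put

```
add S L N X Y  ←  S X Y
add S L N X Y  ←  X ≈ L, Y ≈ N
p F  ←  F all
q F  ←  s₀ F none c c c
```

Every non-halting instruction $i$ receives the clauses

```
(1)  sᵢ F S L X Y    ←  F (tᵢ F S L X Y)
(2)  tᵢ F S L X Y N  ←  N ≈ c
     tᵢ F S L X Y N  ←  S Z N
```

If $i$ increments the first counter and jumps to $j$, it also receives

```
     tᵢ F S L X Y N  ←  add S L N X X', sⱼ F (add S L N) N X' Y
```

If $i$ jumps to $j$ when the first counter is zero, and otherwise decrements it and jumps to $k$, it also receives

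```
     tᵢ F S L X Y N  ←  X ≈ c,  sⱼ F (add S L N) N X Y
     tᵢ F S L X Y N  ←  S X' X, sₖ F (add S L N) N X' Y
```

The second counter is treated symmetrically. In the *accepting version*, `sᵢ` is a fact for each halting instruction $i$. In the *rejecting version* it has no clause.

Suppose that after $n$ steps the machine is at instruction $i$ with counters $x,y$. A *position at time $n$* is an atom `sᵢ F S L X Y` given by distinct elements $d_0=c,d_1,\dots,d_n$, with

$$S=\{(d_j,d_{j+1}):j<n\},\qquad L=d_n,\qquad X=d_x,\qquad Y=d_y.$$

At a non-halting position, (2) applies exactly when $N$ is one of the $d_j$. For any other $N$, the only way to derive the `tᵢ` atom is from the position at time $n+1$ with $d_{n+1}=N$.

*Part 1.* The least $F$ of which `p` is true is the universal quantifier $\forall_D$. So containment holds over $D$ iff `q` is true of $\forall_D$. Name $\forall_D$ by the generalized clause $f\,V\leftarrow\{V d:d\in D\}$ and use Lemma 1. A non-halting position is then derivable exactly from the set of all its successor positions.

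In the accepting version, if the machine halts, all positions are derivable, by downward induction on time. If it does not halt and $D$ is infinite, a derivation of the initial position would have an infinite branch. Hence $p\sqsubseteq q$ iff the machine halts.

In the rejecting version, if the machine does not halt and $D$ is finite, positions at time $|D|-1$ have no successors. They are therefore derivable, and so are all earlier positions. If the machine halts after $n$ steps and $|D|=n+1$, no position is derivable. Hence $p\preceq q$ iff the machine does not halt.

*Part 2.* Take the accepting version and delete (2). Replace the argument `F` everywhere by two arguments, a binary relation `E` and a set `A`. Replace (1) and the clauses for `p` and `q` by

```
sᵢ E A S L X Y  ←  A N, tᵢ E (both A (E N)) S L X Y N
both A B Z      ←  A Z, B Z
p E             ←  s₀ E (E c) none c c c
q E             ←  E X X
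```

The elements chosen along a derivation of `p E` satisfy $E\,d_j\,d_n$ for all $j<n$. If `q E` is false, they are distinct. The derivation then follows the run of the machine, which must halt. Conversely, if the machine halts after $n$ steps, the strict order on $\{0,\dots,n\}$, with $c=0$, makes `p` true and `q` false.

*Part 3* is Shmueli's reduction [22]. Given two binary relations, let $p$ define the pairs joined by a nonempty path, using a left-linear and hence monadic recursion. Let $q$ be the chain program of an $\varepsilon$-free context-free grammar over two letters. Then $p\preceq q$ iff the grammar generates every nonempty word, which is a $\Pi^0_1$-complete property. ∎

In the next construction, the falsity of $q$ forces an unknown monotonic function to quantify over all natural numbers. A monadic recursion then expresses well-foundedness.

**Lemma 11.** *For monadic $p$ and static $q$, the relation $p\sqsubseteq q$ is $\Pi^1_2$-hard, already at order three.*

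*Proof.* Identify natural numbers with finite sequences of natural numbers, with 0 the empty sequence. By Kleene's normal form theorem [19], for every $\Sigma^1_2$ set $K$ there is a recursive relation $H$ such that

$$e\in K\iff\exists\alpha\,\forall\beta\,\exists n\ H(e,\alpha{\restriction}n,\beta{\restriction}n),$$

where $\alpha,\beta$ range over $\mathbb N^{\mathbb N}$. Given $e$, we construct $p,q$ such that $p\not\sqsubseteq q$ iff $e\in K$.

Every predicate below has an additional first argument `S`, a binary relation. It is passed on unchanged and is not displayed. An element *represents* $n$ if it has an `S`-path of length $n$ to `c`. The *standard interpretation* has domain $\mathbb N$, with $c=0$ and $S=\{(n+1,n):n\in\mathbb N\}$. Define

```
num X        ←  X ≈ c
num X        ←  S X Y, num Y
same X Y     ←  X ≈ c, Y ≈ c
same X Y     ←  S X X', S Y Y', same X' Y'
succ X Y     ←  S X X', same X' Y
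differ X Y   ←  X ≈ c, S Y Y'
differ X Y   ←  Y ≈ c, S X X'
differ X Y   ←  S X X', S Y Y', differ X' Y'
notnext X Y  ←  Y ≈ c
notnext X Y  ←  S Y Y', differ X Y'
```

If $X$ represents $n$ and $Y$ represents $m$, then $m\ne n$ implies `differ X Y`, and $m\ne n+1$ implies `notnext X Y`. In the standard interpretation the converses hold too.

For each recursive relation $B$ on $\mathbb N$ we can compute a static *test* $\mathtt b$ with two properties. In the standard interpretation, it denotes $B$. In any interpretation in which every number is represented, it is true of all tuples that represent a member of $B$.

To obtain it, simulate a counter machine for $B$ by a first-order Datalog predicate $\mathtt b'$ over `c` and `succ`, with one predicate for each instruction. Put $\mathtt b\,\bar X\leftarrow\mathtt{same}\,X_1Y_1,\dots,\mathtt{same}\,X_kY_k,\ \mathtt b'\,\bar Y$. The first property is clear. For the second, choosing one representative for each number gives a homomorphism from $\mathbb N$ with zero and successor, and homomorphisms preserve Datalog derivations.

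We use tests for three relations:

- `badext s n t`: the sequence $t$ is not $s$ followed by $n$;
- `badleaf u s`: the sequences $u,s$ have different lengths, or $H(e,u,s)$ fails;
- `clash u u'`: neither sequence is a prefix of the other.

With `F` of type $(\iota\to o)\to o$, put

```
step E W X Y  ←  num Y, E X Y Z, num Z, W Z
wf F E L X    ←  L U X, num U
wf F E L X    ←  F (step E (wf F E L) X)
p F E L       ←  F num, wf F E L c

q F E L  ←  F (differ c)
q F E L  ←  F (notnext X)
q F E L  ←  E X Y Z, badext X Y Z
q F E L  ←  L U X, badleaf U X
q F E L  ←  L U X, L U' X', clash U U'
```

Then `p` is monadic and `q` is static.

Suppose $e\in K$, with witness $\alpha$. Take the standard interpretation. Let `F` be the universal quantifier and `E` the graph of extending a sequence by one number. Let `L` consist of the pairs $(u,s)$ with $u=\alpha{\restriction}|s|$ and $H(e,u,s)$. No clause for `q` applies.

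If `wf` were false at 0, we could repeatedly choose a one-step extension at which it is false. This would give a $\beta$ for which $H(e,\alpha{\restriction}n,\beta{\restriction}n)$ fails for every $n$. So `p` is true, and $p\not\sqsubseteq q$.

Conversely, suppose that some domain and arguments make `p` true and `q` false. We first show:

> (∗) If $Q\subseteq\mathtt{num}$ and $F\,Q$ is true, then every number has a representative in $Q$.

By monotonicity of $F$, the set $Q$ is not contained in `differ c`. It therefore contains a representative of 0. If $X$ represents $n$, then $Q$ is not contained in `notnext X`, so it contains a representative of $n+1$. This proves (∗).

Since `F num` is true, every number is represented, and the second property of the tests applies. By the last clause for `q`, the sequences represented by first components of `L` are pairwise comparable. Choose an $\alpha$ extending all of them.

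Call $s$ *secured* if every $\beta$ extending $s$ satisfies $H(e,\alpha{\restriction}n,\beta{\restriction}n)$ for some $n$. Let $W$ be the set of elements that represent only secured sequences. We check that $W$ is closed under the two clauses for `wf`. Let $X$ represent $s$.

- Suppose `L U X` holds and $U$ represents $u$. Since `badleaf U X` is false, $u=\alpha{\restriction}|s|$ and $H(e,u,s)$ holds. So $s$ is secured.
- Suppose `F (step E W X)` holds. By (∗), for each $n$ there are $Y,Z$ with `E X Y Z`, where $Y$ represents $n$ and $Z\in W$ represents some $t$. Since `badext X Y Z` is false, $t$ is $s$ followed by $n$. Thus all one-step extensions of $s$ are secured, and so is $s$.

Hence `wf F E L` is contained in $W$. It contains `c`, so the empty sequence is secured and $e\in K$. ∎

We can now state the full classification.

**Theorem 4.** *For function-free definitional programs, let each of $p$ and $q$ range over one of the classes nonrecursive, monadic, static and unrestricted. The sixteen resulting problems are as follows.*

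1. *If the class of $p$ is at most static and that of $q$ at most monadic, or if the class of $p$ is nonrecursive and that of $q$ is static, then $\sqsubseteq$ and $\preceq$ coincide and are decidable.*
2. *If the class of $p$ is unrestricted and that of $q$ at most monadic, they coincide and are $\Pi^0_1$-complete.*
3. *If the class of $p$ is nonrecursive and that of $q$ unrestricted, then $\sqsubseteq$ is $\Sigma^0_1$-complete and $\preceq$ is $\Pi^0_1$-complete.*
4. *In all other cases, $\sqsubseteq$ is $\Pi^1_2$-complete and $\preceq$ is $\Pi^0_1$-complete.*

*The upper bounds hold at every order, and the lower bounds already at order three.*

*Proof.* The four classes form an increasing chain. Item 1 is Theorem 3. Item 2 follows from Theorem 2 and Lemmas 9 and 10(2). Item 3 follows from Lemmas 9 and 10(1). In every other case the class of $p$ contains the monadic predicates and the class of $q$ contains the static ones, so Lemmas 9, 10(3) and 11 apply. ∎

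## 7 Discussion

The agreement of Wadge's and Bezem's semantics on ground atoms extends to containment when the containing predicate is monadic, but not to all static predicates. Theorem 1 locates the difference: Wadge's semantics admits arguments that probe a predicate at infinitely many points.

Our constructions also bear on *strong equivalence*. Two programs over the same signature are strongly equivalent if they derive the same ground atoms after any program is added to both. The added program may contain further clauses for their predicates. For first-order Datalog this is uniform equivalence, which is decidable [20, 14]. A model-theoretic characterization for higher-order programs with negation, over types built from $o$ alone, appears in [8]. With individuals, decidability is lost already for positive programs.

**Corollary 2.** *Strong equivalence is undecidable for function-free definitional programs of order two.*

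*Proof.* In the rejecting version of Lemma 10(1), delete `p` and replace the argument `F` by a constant `f` without clauses. Call the result $P_1$, and let $P_2$ be $P_1$ with the additional clause `q ← f all`.

If the machine halts after $n$ steps, defining `f` as the universal quantifier on $n+1$ constants separates the two programs. If it does not halt, then in every model of $P_1$ over a finite domain $D$, the truth of `f all` gives $f\ge\forall_D$ and hence the truth of `q`. So $P_1$ and $P_2$ have the same models over finite domains, and they are strongly equivalent by Lemma 1. ∎

Several questions remain. Our algorithms use normalization and MSO, and we have not determined the complexity of the decidable cases. The proof of Theorem 3(c) does not cover point-free predicates of order four, where probes introduce unboundedly many predicates. Finally, the compared predicates use neither function symbols nor negation. Finding decidable recursive classes with either feature would bring these methods closer to the transformation of general higher-order logic programs.
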